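# THE OPTIMAL TRADE-OFF BETWEEN LEARNING, ADAPTATION AND COMMUNICATION IN DISTRIBUTED REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network that solves a regression problem online should be accurate, react quickly to changes, and transmit few bits. We characterize the best trade-off among these goals over *all* strategies, including nonlinear and interactive ones. The agents may have different noise levels, different bit-rates, and arbitrary, possibly singular, regressor covariances. In the slow adaptation regime, the trade-off is described by one *convex program*, which is a lower bound on every graph. In a stationary environment, a fully connected network attains it up to a coding overhead that becomes negligible as the dimension grows. For a drifting model, at most half a nat per coordinate per time constant must be added for the entire network, whatever the number of agents. For the total rate, the same law governs large multi-hop networks with a small backbone. When bits are plentiful, they should be allocated in proportion to a *square-root leverage score*. When they are scarce, the error of identical agents decays as the inverse *cube root* of the total rate.

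*Index Terms*— Adaptive networks, distributed regression, rate-distortion theory, bit allocation, fundamental limits.

## 1. INTRODUCTION AND RELATED WORK

An adaptive network is a set of agents that learn a common model from streaming data while remaining able to follow its changes [2]. These two aims conflict: a smaller step-size lowers the steady-state error and slows the reaction. When the links carry finitely many bits, the bit-rate of each agent enters this balance as well.

Carpentiero, Matta and Sayed [1] studied the effect of the bit-rates on the ACTC (Adapt-Compress-Then-Combine) strategy [3]. They bounded its error by the uncompressed error plus a compression loss of the same order, and allocated the bits by minimizing that bound. Error feedback was later shown to remove the first-order loss at a bounded rate [4]. Compression can also be combined with infrequent communication [5], and its effect on tracking is analyzed in [6]. These results concern particular algorithms. They do not determine how much loss is unavoidable, or how the best strategy would divide its bits.

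Information theory answers related questions. The Gaussian CEO problem [7] and Fisher information bounds [9] treat several encoders without a causality constraint. Even there, the exact rate for a general linear function of correlated Gaussian observations is elusive [8]. For one causal encoder, optimal linear filters with additive Gaussian noise are obtained in [10, 11]. The closest works combine causality with several encoders. Kostina and Hassibi [12] give directed information bounds for isolated encoders, and report a sum-rate formula for a scalar Gauss–Markov source observed through parallel Gaussian channels. We neither use that formula nor claim agreement with it. Jung *et al.* [13] optimize the rates of a prescribed sensor fusion architecture.

This work treats unrestricted strategies, individual rate constraints, private random regressors, and covariance matrices that need not commute. Specifically: i) we prove a lower bound, given by a convex program, that holds on every graph; ii) we construct a strategy that attains it, with explicit gaps that vanish in the regimes named in the abstract; and iii) we solve the program at high rates, which gives the optimal allocation, and at all rates for identical agents with white regressors. The lower bound applies the conditional independence argument of [7] at each frequency while retaining causality. The strategy combines the filter-plus-noise structure of [10] with channel simulation [14].

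**Notation.** The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the spectral norm. The symbols $X^*$ and $X^\dagger$ denote conjugate transpose and pseudoinverse. Rates are in nats. We write $\mathrm{avg}_i\,a_i=\limsup_{n\to\infty}n^{-1}\sum_{i\le n}a_i$ and $\langle f\rangle=\int_{\mathbb R}f(\omega)\,d\omega/2\pi$. Transfer functions are evaluated at $s=j\omega$. The Hardy space $\mathcal H^2$ contains the transforms of real, causal, square-integrable impulse responses [18].

## 2. BACKGROUND

At time $i=1,2,\dots$, agent $k=1,\dots,N$ observes a regressor $u_{k,i}\in\mathbb R^M$ and the response

$$d_{k,i}=u_{k,i}^\top w_i^o+v_{k,i}.\tag{1}$$

**Assumption 1 (Data).** *The regressors and noises are mutually independent, independent across agents, and i.i.d. over time. The regressors have finite fourth moments, with $R_{u,k}=\mathbb E[u_{k,i}u_{k,i}^\top]\ne0$. The noises are zero-mean Gaussian with variances $\sigma_k^2>0$. The information matrices*

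$$H_k=R_{u,k}/\sigma_k^2,\qquad H=\sum_{k=1}^N H_k\tag{2}$$

*satisfy $H>0$. The designer knows $R_{u,k}$ and $\sigma_k^2$.* □

### 2.1. Network Graph and Admissible Strategies

**Assumption 2 (Strategies).** *The agents lie on a directed graph and share a random seed, independent of the data and the model. Each iteration contains finitely many slots. In each slot, a prescribed agent broadcasts to its neighbors a word from a prefix-free code. The code may depend on the seed and on earlier messages. The word is any function of the seed, the sender's data so far, and the messages it has heard. An agent's estimate $w_i$ is any function of the seed and of the messages it has sent or received up to time $i$.* □

As in ACTC, estimates are built from the exchanged messages. Memory and computation are unrestricted. The rate $x_k$ is the $\mathrm{avg}_i$ of the expected length sent by agent $k$ in iteration $i$. It counts all $M$ coordinates together.

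### 2.2. Learning and Adaptation

We consider two environments. Both involve a small parameter $\gamma>0$, which plays the role of the step-size.

— *Stationary environment.* Here $w_i^o=w^o$. For $t\le i$, let $B_{i,t}$ be the Jacobian of $\mathbb E w_i$ at $\Delta=0$ when the model is changed to $w^o+\Delta$ from time $t$ onward. We require $\mathbb E\|w_i\|^2$ to be bounded for $\Delta$ near zero, so that this Jacobian exists [16, Sec. I.7]. The *adaptation time* $\tau$ and the cost are

$$\tau=\mathrm{avg}_i\sum_{t\le i}\|I-B_{i,t}\|^2,\qquad C_\gamma=\mathrm{avg}_i\,\mathbb E\|w_i-w^o\|^2+\gamma^2\tau.\tag{3}$$

For example, if the mean error contracts by $1-\mu$ per iteration, then $\tau\approx M/(2\mu)$. Varying $\gamma$ traces the trade-off between accuracy and speed. Rates are measured with the model fixed at $w^o$.

— *Drifting environment.* Here $w_0^o=0$ and $w_i^o=w_{i-1}^o+\gamma\delta_i$. The $\delta_i$ are i.i.d. standard Gaussian, independent of the regressors and noises. The cost is the tracking error $C_\gamma=\mathrm{avg}_i\,\mathbb E\|w_i-w_i^o\|^2$.

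### 2.3. Compression Operator

Let a sender and a receiver know a distribution $Q$, and let the sender alone know $P\ll Q$. Using the shared seed, the sender can choose an index $n$ from which the receiver obtains an exact sample of $P$, with $\mathbb E\ln n\le\mathrm{KL}(P\|Q)+e^{-1}+\ln2$ [14, proof of Theorem 1]. Encoding the index with the Elias delta code gives an expected length of at most

$$\mathrm{KL}(P\|Q)+2\ln\big(\mathrm{KL}(P\|Q)+3\big)+3.\tag{4}$$

## 3. STEADY-STATE PERFORMANCE

For $\rho=(\rho_1,\dots,\rho_N)$ with positive entries, define

$$D(\rho)=\inf\Bigg\langle\underbrace{\frac{\|I-T\|^2}{\omega^2}}_{\text{lag}}+\underbrace{\sum_k\|G_k\|^2}_{\text{gradient noise}}+\underbrace{\sum_k\mathrm{Tr}\,G_k(K_k^{-1}-I)G_k^*}_{\text{compression noise}}\Bigg\rangle,\tag{5}$$

where $T=\sum_kG_kH_k^{1/2}$. The infimum is over $M\times M$ filters $G_k\in\mathcal H^2$ and Hermitian functions $0<K_k(\omega)<I$, with $K_k(-\omega)=K_k(\omega)^\top$, subject to

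$$\Big\langle-\tfrac12\ln\det(I-K_k)\Big\rangle\le\rho_k.\tag{6}$$

The program is jointly convex in $\{G_k,K_k\}$. The matrix $K_k(\omega)$ is the fraction of agent $k$'s information at frequency $\omega$ that reaches the network. Thus, (5) is a causal Wiener problem in which each agent's bits determine the spectrum of its observation noise.

**Theorem 1 (Fundamental Limit).** *Under Assumptions 1–2, consider either environment, any graph, and any strategies indexed by $\gamma$ with $\limsup_{\gamma\to0}x_k/\gamma\le\rho_k$ for all $k$. Then the estimate of every agent satisfies*

$$\liminf_{\gamma\to0}C_\gamma/\gamma\ge D(\rho).\tag{7}$$
■

To attain (7), take a nearly optimal point of (5). Let $g_k$ be the impulse response of $G_k$, and put $A_{k,l}=\int_{\gamma l}^{\gamma(l+1)}g_k(t)\,dt$. Fix $\varepsilon>0$ and divide time into frames of $n=\lceil\varepsilon/\gamma\rceil$ iterations. Set $\phi_{k,0}=0$ and $f_{k,i}=u_{k,i}(d_{k,i}-u_{k,i}^\top\phi_{k,i-1})/\sigma_k^2$. The strategy is

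$$\phi_{k,i}=\phi_{k,i-1}+\gamma f_{k,i},\qquad y_{k,i}=H_k^{1/2}\phi_{k,i-1}+(H_k^{1/2})^\dagger f_{k,i},\tag{8a}$$

$$q_{k,m}=\sum_{l=0}^{mn-1}A_{k,l}\,y_{k,mn-l}+z_{k,m},\tag{8b}$$

$$w_i=\sum_kq_{k,m},\qquad mn\le i<(m+1)n,\tag{8c}$$

with $w_i=0$ for $i<n$.

— *Adaptation step* (8a): a local LMS recursion produces an unbiased observation $y_{k,i}$ of $H_k^{1/2}w_i^o$.

— *Compression step* (8b): the agent filters these observations and conveys the result by the operator of Sec. 2.3. The operator is set so that the error $z_{k,m}$ is a Gaussian process with a prescribed spectrum, independent of the data.

— *Combination step* (8c): the decoded vectors are added.

**Theorem 2 (Achievability).** *Under Assumption 1, let the network be fully connected. Fix $\rho$ and $\varepsilon>0$, and put $\Phi(r)=r+[2\ln(\varepsilon r+3)+3]/\varepsilon$. There are strategies of the form* (8) *with*

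$$\limsup_{\gamma\to0}C_\gamma/\gamma\le D(\rho)+\varepsilon M\tag{9}$$

*and with the following rates.*

*(a) In the stationary environment, for every $w^o$, $\ \limsup x_k/\gamma\le\Phi(\rho_k)$.*

*(b) In the drifting environment, $\ \limsup x_k/\gamma\le\Phi(\rho_k+\frac12\mathrm{Tr}H_k^{1/2})$.*

*(c) In the drifting environment, if the encoders also use the messages they overhear,*

$$\limsup_{\gamma\to0}\sum_k\frac{x_k}{\gamma}\le N\,\Phi\Big(\frac1N\Big[\sum_k\rho_k+\frac12\mathrm{Tr}H^{1/2}\Big]\Big).\tag{10}$$
■

A *backbone* of an undirected graph is a connected set of agents to which every other agent is adjacent.

**Theorem 3 (Multi-Hop Networks).** *On an undirected graph with a backbone of $L$ agents, parts (a) and (b) of Theorem 2 hold for every agent's estimate, with $2\varepsilon M$ in* (9). *The bound on $x_k/\gamma$ increases only for backbone agents, by at most*

$$\frac{cM}{\varepsilon}\ln\Big[2L\Big(1+\frac{D(\rho)}{\varepsilon M}\Big)\big(1+\varepsilon^2\|H\|_{\rm op}\big)\Big],\tag{11}$$

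*where $c$ is a universal constant.* ■

The proofs are in Appendices A–C. To interpret the gaps, let the eigenvalues of $H$ and the ratios $\rho_k/M$ stay in a compact subset of $(0,\infty)$. Then $D(\rho)$ is of order $M$ (Appendix D).

— *Coding overhead.* With $\varepsilon=M^{-1/2}$, Theorems 1 and 2(a) differ by a relative amount $O(M^{-1/2}\ln M)$ in cost and rate. Hence (5) is the exact high-dimensional law, for any number of agents and any covariances.

— *Describing the drift.* The optimal centralized filter has a time constant close to $1/(\gamma\sqrt h)$ for each eigenvalue $h$ of $H$. The extra term in (10) is therefore half a nat per coordinate per time constant. It is paid once for the whole network, and its relative size is $O(1/N)$.

— *Topology.* If $L\ln L=o(N)$, the relays consume a vanishing fraction of the total rate for each fixed $\varepsilon$. So do the extra terms in (b), since $\sum_k\mathrm{Tr}H_k^{1/2}\le\sqrt N\,\mathrm{Tr}H^{1/2}$. A connected graph of minimum degree $d\ge2$ has a backbone of size $O(N\ln d/d)$ [15]. Thus, for large $M$ and $N$, minimum degree $\ln^2N$ makes the optimal total rate independent of the topology, in both environments.

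## 4. ILLUSTRATIVE EXAMPLES

We first consider high rates. Define the *square-root leverage* of agent $k$ as

$$\lambda_k=\mathrm{Tr}\big[(H^{-1/2}H_kH^{-1/2})^{1/2}\big].\tag{12}$$

**Proposition 1 (Compression Loss at High Rates).** *For arbitrary covariances,*

$$\sum_k\frac{\lambda_k^2}{2(\rho_k+\mathrm{Tr}H^{1/2})}\le D(\rho)-\mathrm{Tr}H^{-1/2}\le\sum_k\frac{\lambda_k^2}{2\rho_k}+O\big(\max_k\rho_k^{-2}\big).\tag{13}$$
■

The term $\gamma\,\mathrm{Tr}H^{-1/2}$ is the cost without compression. With a total budget $X=\gamma\sum_k\rho_k$, the Cauchy–Schwarz inequality gives the optimal allocation in (5), to leading order:

$$x_k^\star=X\frac{\lambda_k}{\sum_\ell\lambda_\ell},\qquad\text{compression loss}=\frac{\gamma^2}{2X}\Big(\sum_k\lambda_k\Big)^2.\tag{14}$$

The loss is inversely proportional to the rate, and the allocation is proportional where that of [1] is logarithmic. An agent's score depends on its share of the information in each direction. For instance, if all agents observe mutually orthogonal subspaces, then $\lambda_k=\mathrm{rank}(R_{u,k})$, whatever their noise levels.

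For the ten agents simulated in [1], placed on a fully connected graph, (14) gives $6.8\%$ of the budget to agent 1, $8.8\%$ each to agents 2 and 4, and $10.8\%$ to each of the others. In [1], where the combination weights are fixed by the topology, agents 1, 2 and 4 are the favored ones.

For identical agents with white regressors, the program can be solved at all rates. Rescaling the model lets us take $H=I$.

**Proposition 2 (Identical Agents).** *Let $H_k=I/N$ and $\rho_k=Mr$. For $\theta>0$, let $\kappa(\omega)\in(0,1)$ solve $\theta\kappa(\kappa+\omega^2)=1-\kappa$. The optimal trade-off is traced by*

$$r=\Big\langle-\frac12\ln(1-\kappa)\Big\rangle,\qquad\frac DM=\Big\langle\frac1{\omega^2}\ln\Big(1+\frac{\omega^2}{\kappa}\Big)\Big\rangle.\tag{15}$$

*As $r\to0$, $D/M\sim c_0r^{-1/3}$, where $c_0=6^{-1/3}[\mathrm B(\frac14,\frac12)/\pi]^{4/3}\approx1.09$ and $\mathrm B$ is the beta function.* ■

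In physical units, with $H_k=hI$, the low-rate law reads

$$\gamma D\approx1.09\,\frac{(M\gamma)^{4/3}}{(hX)^{1/3}}.\tag{16}$$

In this regime the number of agents matters only through the total rate. Halving the error requires eight times as many bits.

## 5. CONCLUSION

A single convex program governs accuracy, adaptation speed and bit-rates in distributed regression, and it yields the optimal allocation. The characterization is asymptotic, and three gaps remain: the coding overhead in small dimension, the drift term for a small number of agents, and the cost of relaying on sparse graphs. We also assumed a common model and known covariances, and placed no limit on the computation needed for channel simulation.

## APPENDIX A. PROOF OF THEOREM 1

We may let everyone hear every message, and we may assume that $C_\gamma/\gamma$ is bounded.

**Step 1: a common form for both environments.** The scores $\xi_{k,i}=u_{k,i}v_{k,i}/\sigma_k^2$ have zero mean and covariance $H_k$. Put

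$$B_{i,t}=\sum_k\sum_{t'=t}^i\mathbb E\big[(w_i-w_i^o)\,\xi_{k,t'}^\top\big].\tag{17}$$

In the stationary environment, this is the Jacobian of Sec. 2.2 by the score identity [16]. There we set $e_i=w_i-w^o$.

In the drifting environment, consider $Z=\delta_t/\gamma-\sum_k\sum_{t'=t}^i\xi_{k,t'}$. Given the regressors, $Z$ and the responses up to time $i$ are jointly Gaussian and uncorrelated. Hence $\mathbb E[w_iZ^\top]=0$, whereas $\mathbb E[w_i^oZ^\top]=I$. It follows that

$$\mathbb E[(w_i-w_i^o)\delta_t^\top]=-\gamma(I-B_{i,t}).$$

Set $e_i=w_i-w_i^o+\gamma\sum_{t\le i}(I-B_{i,t})\delta_t$. By orthogonality,

$$\mathbb E\|w_i-w_i^o\|^2=\mathbb E\|e_i\|^2+\gamma^2\sum_{t\le i}\|I-B_{i,t}\|^2.$$

In both environments, $e_i$ is a function of the seed, the model path and the messages up to time $i$. It can replace $w_i-w_i^o$ in (17). Along a subsequence of horizons, the time averages of $\mathbb E\|e_i\|^2$ and $\sum_{t\le i}\|I-B_{i,t}\|^2$ converge to limits $V$ and $\bar\tau$ with

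$$V+\gamma^2\bar\tau\le C_\gamma.\tag{18}$$

**Step 2: Gaussian blocks.** Fix $\beta\in(0,1/2)$ and split time into blocks of length $n$. Write the sum of agent $k$'s scores in block $m$ as $\sqrt n\,H_k^{1/2}\zeta_{k,m}$. We complete $\zeta_{k,m}$ with independent Gaussian coordinates on $\ker H_k$, so that its covariance is $I$.

The central limit theorem holds in quadratic Wasserstein distance, because second moments converge. We can therefore choose $n$, independent of $\gamma$, and standard Gaussian vectors $\chi_{k,m}$ with $\mathbb E\|\zeta_{k,m}-\chi_{k,m}\|^2\le\beta^2$. These couplings are independent across $(k,m)$.

Along a further subsequence, the change times $t$ in some residue class modulo $n$ contribute at most $\bar\tau/n$ to $\bar\tau$. Start the blocks at that residue. Let $\bar e_m$ be the mean of $e_i$ over block $m$.

Fix $J$ blocks. Let $\mathcal F$ be generated by the seed, the model path and all messages through block $J$. Given the seed and the path, the agents' private variables are independent, and each message constrains only those of its sender. They therefore remain independent given $\mathcal F$.

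For the same reason, a message from another agent carries no information about $\chi_k$ given the preceding messages. The chain rule and Kraft's inequality bound the mutual information by

$$\mathsf I(\chi_{k,1},\dots,\chi_{k,J};\mathcal F)\le nJx_k+o(J).\tag{19}$$

**Step 3: frequency decomposition.** For a sequence $a_m$, write $a(\vartheta)=J^{-1/2}\sum_{m\le J}a_me^{-jm\vartheta}$. Let $\oint$ denote the mean over $\vartheta\in[-\pi,\pi]$. Define

$$\Gamma_k(\vartheta)=\mathbb E[\bar e(\vartheta)\zeta_k(\vartheta)^*],\qquad S_k(\vartheta)=\mathrm{Cov}\big(\mathbb E[\chi_k(\vartheta)\mid\mathcal F]\big).$$

Since $\bar e_m$ is independent of later scores, $\Gamma_k=\sum_{l\ge0}\Gamma_{k,l}e^{-jl\vartheta}$ is causal.

Put $\bar S_k=(1-\beta)S_k+\beta I$ and $c_\beta=(1+\beta)/(1-\beta)$. Conditional independence makes the vectors $\mathbb E[\zeta_k(\vartheta)\mid\mathcal F]$ uncorrelated across agents. Their covariances are at most

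$$(1+\beta)S_k+(1+\beta^{-1})\beta^2I\le c_\beta\bar S_k.$$

Project the $\mathcal F$-measurable vector $\bar e(\vartheta)$ onto them. Bessel's inequality and Parseval's identity give

$$\oint\sum_k\mathrm{Tr}\,\Gamma_k\bar S_k^{-1}\Gamma_k^*\le c_\beta V+o(1).\tag{20}$$

Let $\Sigma$ be the covariance of the stacked errors $\chi_{k,m}-\mathbb E[\chi_{k,m}\mid\mathcal F]$. The information in (19) is at least $-\frac12\ln\det\Sigma$. In the Fourier basis with frequencies $\vartheta_0+2\pi m/J$, the diagonal blocks of $\Sigma$ are the matrices $I-S_k(\vartheta)$. Apply the block Hadamard inequality and average over $\vartheta_0$:

$$\oint-\tfrac12\ln\det(I-S_k)\le nx_k+o(1).\tag{21}$$

The functions $\Gamma_k$ and $S_k$ are bounded in $L^2$. Pass to weak limits as $J\to\infty$, keeping the notation. Causality is preserved. The integrands in (20)–(21) are nonnegative, convex and lower semicontinuous, so both inequalities hold in the limit without $o(1)$.

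Let $T_d=\sqrt n\sum_k\Gamma_kH_k^{1/2}$, and let $b_l$ be the sum of its coefficients of orders $0,\dots,l$. By (17), $b_l$ is the limiting average over $i$ of $B_{i,t}$, where $t$ starts the block that lies $l$ blocks before that of $i$. Jensen's inequality gives $\sum_l\|I-b_l\|^2\le\bar\tau/n$, that is,

$$\oint\frac{\|I-T_d\|^2}{|1-e^{-j\vartheta}|^2}\le\frac{\bar\tau}{n}.\tag{22}$$

**Step 4: a feasible point of (5).** Let $a=n\gamma/2$, and take $\gamma$ so small that $a\le\sqrt\beta$. Define $\Lambda_0=(1+as)^{-1}$ and $\Lambda=(1+\sqrt\beta\,s)^{-1}$. The substitution $e^{-j\vartheta}=(1-as)/(1+as)$ preserves causality and gives

$$d\vartheta=n\gamma|\Lambda_0|^2d\omega,\qquad|1-e^{-j\vartheta}|^2=n^2\gamma^2\omega^2|\Lambda_0|^2.$$

Set $G_k=\sqrt n\,\Lambda_0\Lambda\Gamma_k\in\mathcal H^2$ and $K_k=|\Lambda|^2\bar S_k$. By (20), the two noise terms of (5) total at most $c_\beta V/\gamma$.

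By (22), $\langle\|I-T_d\|^2/\omega^2\rangle\le\gamma\bar\tau$. Moreover,

$$I-T=\Lambda_0\Lambda(I-T_d)+(1-\Lambda_0\Lambda)I,$$

and $\langle|1-\Lambda_0\Lambda|^2/\omega^2\rangle\le2\sqrt\beta$. The lag is therefore at most $(\sqrt{\gamma\bar\tau}+O(\beta^{1/4}))^2$.

For $\ell,\kappa\in[0,1]$, we have

$$1-\ell[(1-\beta)\kappa+\beta]\ge(1-\ell\kappa)(1-\ell\beta)\ge(1-\kappa)^\ell(1-\beta)^\ell.$$

Apply this to the eigenvalues of $S_k$, with $\ell=|\Lambda|^2\le|\Lambda_0|^2$. Since $\langle|\Lambda|^2\rangle=1/(2\sqrt\beta)$, (21) shows that the left side of (6) is at most $x_k/\gamma+O(\sqrt\beta)$.

Finally, replacing $\omega$ by $\alpha\omega$ in $G_k$ and $K_k$ divides the rates and noise terms by $\alpha$, and multiplies the lag by $\alpha$. For small $\gamma$, some $\alpha=1+O(\sqrt\beta)$ makes (6) hold. By (18),

$$D(\rho)\le C_\gamma/\gamma+O(\beta^{1/4}).$$

Let $\gamma\to0$ and then $\beta\to0$. ■

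## APPENDIX B. PROOF OF THEOREM 2

Choose a feasible point of (5) with value at most $D(\rho)+\eta$, where $\eta>0$ and $\eta(1+NM)\le\varepsilon M/2$.

Let $z_{k,m}/\sqrt\gamma$ be the sum of two independent Gaussian sequences. The first consists of samples, at times $mn\gamma$, of a stationary process with spectrum $G_k(K_k^{-1}-I)G_k^*$. The second is white with covariance $\eta I$. These sequences are independent across agents.

**Step 1: the local statistic.** Given the model path and the past data, $y_{k,i}$ has mean $H_k^{1/2}w_i^o$. Its error is thus a martingale difference. The error equals $(H_k^{1/2})^\dagger\xi_{k,i}$ plus an uncorrelated term that is linear in the projection of $w_i^o-\phi_{k,i-1}$ onto the range of $H_k$.

Let $p_i$ be the second moment of this projection. Expanding (8a) and using the fourth moments gives $p_{i+1}\le(1-c_1\gamma)p_i+c_2\gamma^2$ for small $\gamma$, with $c_1>0$. Hence the error of $y_{k,i}$ has covariance at most $(1+c_3\gamma)I$ for all large $i$.

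**Step 2: the encoder.** Agent $k$ knows its past errors $z_{k,1},\dots,z_{k,m-1}$. Let $P$ be the Gaussian law of (8b) given these errors and the data.

To define $Q$, use a *reference model* in which $y_{k,i}-H_k^{1/2}w_i^o$ is independent Gaussian noise of covariance $(1+c_3\gamma)I$. In this model, $w_i^o$ is a standard Gaussian constant in case (a), and the random walk in cases (b)–(c). Let $Q$ be the reference law of $q_{k,m}$ given agent $k$'s previous outputs. In case (c), the agents speak in order and we condition on all previous outputs.

Each message simulates $P$ relative to $Q$, using fresh shared randomness. By induction, (8b) holds exactly, with $z$ independent of the data and the model.

**Step 3: the cost.** Since $\sum_l\|A_{k,l}\|^2\le\gamma\langle\|G_k\|^2\rangle$, the noise in $w_i$ has steady-state variance at most

$$\gamma\Big[\sum_k\big\langle\mathrm{Tr}\,G_kK_k^{-1}G_k^*\big\rangle+\eta NM+o(1)\Big].\tag{23}$$

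Let $b(t)=\int_0^t\sum_kg_kH_k^{1/2}$. The lag is finite, so $(I-T)/s\in\mathcal H^2$ by Smirnov's theorem [18], and the lag equals $\int_0^\infty\|I-b\|^2$. Both $I-b$ and its derivative are square-integrable. Thus $b(t)\to I$, and the Riemann sums of $\|I-b\|^2$ converge to its integral.

The estimate has no steady-state bias in the stationary environment. Holding it for one frame gives

$$\tau\le\sum_{l\ge1}\|I-b(\gamma l)\|^2+\frac{nM}{2}.$$

Its conditional mean is linear in the model path, so drift adds exactly $\gamma^2\tau$ to the error. Together with (23), this proves (9) in both environments.

**Step 4: the rates.** Sum the expected divergences over $J$ frames, for one agent in cases (a)–(b) and for all agents in case (c). By the chain rule, the sum is $\mathbb E\,\mathrm{KL}(P_{q|y}\|Q_q)$.

Both laws are Gaussian, so this is a constant plus the mean of a nonnegative quadratic form in $y$. By Step 1, it is at most its value in the reference model, plus $O(1)$ as $J\to\infty$. The $O(1)$ accounts for finitely many initial samples; it is bounded because $Q_q$ has covariance at least $\gamma\eta I$ and the taps are square-summable.

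By data processing, the value in the reference model is at most

$$\mathsf I(y;q\mid w^o)+\mathbb E\,\mathrm{KL}(Q_{y|w^o}\|Q_y).\tag{24}$$

In case (a), the second term is $O(\ln J)$ for each fixed $w^o$. In case (c), it is $\mathsf I(w^o;y)$, whose rate per iteration is at most

$$\oint\frac12\ln\det\Big(I+\frac{\gamma^2H}{|1-e^{j\vartheta}|^2}\Big)=\mathrm{Tr}\,\mathrm{arsinh}\frac{\gamma H^{1/2}}2\le\frac\gamma2\mathrm{Tr}H^{1/2}.$$

In case (b), the same bound holds with $H_k$.

The first term of (24) is additive across agents, so fix one and omit its index. Put $\omega_l=(\vartheta+2\pi l)/(n\gamma)$, $\hat G_l=G(j\omega_l)/\sqrt{n\gamma}$ and $\hat K_l=K(\omega_l)$. The spectrum of $z/\sqrt\gamma$ is

$$\Psi=\eta I+\sum_{l\in\mathbb Z}\hat G_l(\hat K_l^{-1}-I)\hat G_l^*.$$

Extending the reference noise to the infinite past only increases the covariance of its filtered version. After division by $\sqrt\gamma$, this filtered noise has spectrum $\sum_l\hat G_l\hat G_l^*$, up to $o(1)$ in $L^1$ as $\gamma\to0$. This is because the piecewise averages of $g_k$ converge to $g_k$ in $L^2$.

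Since $\Psi\ge\eta I$, Szegő's theorem bounds the information per frame by $o(1)$ plus

$$\begin{aligned}\oint\frac12\ln\det\Big(I+\Psi^{-1}\sum_l\hat G_l\hat G_l^*\Big)&\le\oint\sum_l\frac12\ln\det\big(I+\hat G_l^*\Psi^{-1}\hat G_l\big)\\&\le\oint\sum_l-\frac12\ln\det(I-\hat K_l)\le n\gamma\rho_k.\end{aligned}$$

The first inequality is the block Hadamard inequality. The second uses $\hat G_l^*\Psi^{-1}\hat G_l\le(\hat K_l^{-1}-I)^{-1}$.

Finally, (4) is increasing and concave in the divergence, and $n\gamma\to\varepsilon$. Jensen's inequality gives (a)–(c). ■

## APPENDIX C. PROOF OF THEOREM 3

Root a spanning tree of the backbone, and assign every other agent to a backbone neighbor. That neighbor can decode $q_{k,m}$, since in cases (a)–(b) decoding uses only the seed and the sender's messages.

In each frame, a backbone agent adds its own output, those of its assigned agents, and the values received from its children. It rounds each coordinate, randomly and without bias, to a multiple of $\Delta=\sqrt{\varepsilon\gamma/L}$. It then sends the integer difference from its previous value. The root's difference is rebroadcast along the backbone, so every agent obtains the root's value.

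Rounding leaves the mean response unchanged and adds variance at most $LM\Delta^2/4=\varepsilon\gamma M/4$. If each hop takes an iteration, the delay adds only $O(\gamma^2)$ to the cost.

For any subset $\mathcal S$ of agents,

$$\Big\|\sum_{k\in\mathcal S}A_{k,l}H_k^{1/2}\Big\|^2\le\|H\|_{\rm op}\sum_k\|A_{k,l}\|^2.$$

Drift therefore contributes at most $(n\gamma)^2\|H\|_{\rm op}\,\gamma(D+\eta)$ to the second moment of a partial sum's increment over one frame. By (23), noise and rounding contribute $O(\gamma(D+\varepsilon M))$. In the stationary environment, the increment of the mean tends to zero.

Hence the transmitted integers have average second moment

$$O\big(L(1+D/(\varepsilon M))(1+\varepsilon^2\|H\|_{\rm op})\big).$$

An Elias code spends $O(\ln(2+v))$ nats on an integer of second moment $v$. Each backbone agent sends at most $2M$ integers per frame, which gives (11). ■

## APPENDIX D. PROOF OF PROPOSITION 1

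We use the fact that an integrable function in $\mathcal H^2$ has zero integral, since its impulse response is continuous and causal.

Put $A=H^{1/2}$, $F_k=A^{-1}H_k^{1/2}$ and $G_k^0=(sI+A)^{-1}F_k$. Then $\sum_kF_kF_k^\top=I$ and $(I-T^0)/s=(sI+A)^{-1}$. At $G^0$, the lag and the gradient noise each equal $\frac12\mathrm{Tr}A^{-1}$.

For any point with finite objective, $Y=(T-T^0)/s$ is integrable and belongs to $\mathcal H^2$. Expanding the first two terms of (5) around $G^0$ gives the cross term

$$2\,\mathrm{Re}\big\langle\mathrm{Tr}\,Y(sA^{-1}-I)(A-sI)^{-1}\big\rangle=-2\,\mathrm{Re}\langle\mathrm{Tr}\,YA^{-1}\rangle=0.$$

The objective therefore equals $\mathrm{Tr}A^{-1}+\langle\|Y\|^2\rangle+\sum_k\langle E_k\rangle$, where

$$E_k=\|G_k-G_k^0\|^2+\mathrm{Tr}\,G_k(K_k^{-1}-I)G_k^*.$$

**Lower bound.** Omit $k$. Write $F=\Pi U$, with $\Pi\ge0$ and $U$ orthogonal, so that $\mathrm{Tr}\,\Pi=\lambda$. For $p>0$, let $Z=G^0-pU$. Completing the square gives

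$$(G-Z)(G-Z)^*+G(K^{-1}-I)G^*\ge Z(I-K)Z^*.$$

Take traces and use $\mathrm{Tr}\,\Xi\ge p^2M+p^2\ln\det(\Xi/p^2)$ for $\Xi\ge0$:

$$E\ge p^2\ln\det(I-K)+p^2\ln|\det(Z/p)|^2-2p\,\mathrm{Re}\,\mathrm{Tr}\,U^\top(G-G^0).\tag{25}$$

The filter $G$ is integrable, because $\|G\|^2\le\mathrm{Tr}(GK^{-1}G^*)\,\mathrm{Tr}K$ and both factors are integrable. Hence $\langle G\rangle=0$. Also, $\langle\mathrm{Re}\,G^0\rangle=F/2$.

Next, $Z/p=(sI+A)^{-1}(\Pi/p-A-sI)U$, and $\langle\ln\frac{\omega^2+b^2}{\omega^2+a^2}\rangle=|b|-|a|$. Therefore

$$\big\langle\ln|\det(Z/p)|^2\big\rangle=\mathrm{Tr}|\Pi/p-A|-\mathrm{Tr}A\ge\lambda/p-2\,\mathrm{Tr}A.$$

Integrating (25) gives $\langle E\rangle\ge2p\lambda-2p^2(\rho+\mathrm{Tr}A)$. Maximizing over $p$ proves the lower bound.

**Upper bound.** For $W_k>0$, take

$$G_k=G_k^0W_k(sI+W_k)^{-1},\qquad K_k=W_k^2(\omega^2I+W_k^2)^{-1}.$$

The rate is $\frac12\mathrm{Tr}W_k$. Since $s(sI+A)^{-1}$ is a contraction,

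$$\langle E_k\rangle=2\big\langle\|sG_k^0(sI+W_k)^{-1}\|^2\big\rangle\le\mathrm{Tr}\,F_k^\top F_kW_k^{-1}.$$

Choose $W_k$ proportional to $(F_k^\top F_k)^{1/2}+\eta I$, with trace $2\rho_k$, and let $\eta\to0$. The bound becomes $\lambda_k^2/(2\rho_k)$.

Moreover, $Y=-\sum_kG_k^0(sI+W_k)^{-1}H_k^{1/2}$, and $\|F_k(sI+W_k)^{-1}\|_{\rm op}=O(1/\rho_k)$ uniformly in small $\eta$. Hence $\langle\|Y\|^2\rangle=O(\max_k\rho_k^{-2})$. ■

Taking all $W_k$ equal to one fixed multiple of $I$ gives $D(\rho)=O(M)$ under the normalization of Sec. 3.

## APPENDIX E. PROOF OF PROPOSITION 2

The program is convex, and invariant under permutations of the agents and orthogonal changes of coordinates. Averaging over these symmetries lets us take $G_k=TI/\sqrt N$ and $K_k=\kappa I$, with $T$ and $\kappa$ scalar. The objective per coordinate is then

$$\big\langle|1-T|^2/\omega^2+|T|^2/\kappa\big\rangle.$$

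We use a form of the complementary sensitivity integral [17]. Let $f(y)=y-1-\ln y$. Then

$$|1-T|^2-f(|T|^2)=2(1-\mathrm{Re}\,T+\ln|T|).$$

The Poisson formula at a real point $a>0$ and the subharmonicity of $\ln|T|$ give

$$\Big\langle\frac{|1-T|^2-f(|T|^2)}{\omega^2+a^2}\Big\rangle\ge\frac{1-T(a)+\ln|T(a)|}{a}.\tag{26}$$

If the lag is finite, then $(1-T)/s\in\mathcal H^2$, so $|1-T(a)|^2=o(a)$ as $a\to0$. The right side of (26) tends to zero. By monotone convergence, the lag is at least $\langle f(|T|^2)/\omega^2\rangle$.

Conversely, if $T$ is outer and positive on the positive real axis, (26) is an equality with nonpositive right side. The lag is then at most $\langle f(|T|^2)/\omega^2\rangle$.

We may thus minimize $f(y)/\omega^2+y/\kappa$ at each frequency. The minimum is $\omega^{-2}\ln(1+\omega^2/\kappa)$, attained at $y=\kappa/(\kappa+\omega^2)$. Adding $-\theta\ln(1-\kappa)$ gives a convex function of $\kappa$, minimized when $\theta\kappa(\kappa+\omega^2)=1-\kappa$. The resulting $y$ is positive and of order $\omega^{-4}$ at infinity, so it is the squared modulus of an outer function in $\mathcal H^2$. This proves (15).

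As $\theta\to\infty$, substitute $\kappa=\theta^{-1/2}\tilde\kappa$ and $\omega=\theta^{-1/4}\tilde\omega$. In the limit, $\tilde\omega^2=1/\tilde\kappa-\tilde\kappa$. Dominated convergence and integration by parts give

$$\theta^{3/4}r\to\frac1{2\pi}\int_0^1\sqrt{1/t-t}\,dt=\frac{\mathrm B(\frac14,\frac12)}{6\pi},\qquad\theta^{-1/4}\frac DM\to\frac2\pi\int_0^1\frac{dt}{\sqrt{t-t^3}}=\frac{\mathrm B(\frac14,\frac12)}{\pi}.$$

Eliminating $\theta$ gives $c_0$. ■
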